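\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[top=2.6cm,bottom=2.6cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\ff}{{\bf f}}
\newcommand{\bg}{{\bf g}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Complexity Bounds for Sinkhorn Divergence with
Asymptotically Smooth Costs in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motamed's hierarchical method computes Sinkhorn divergence on an $n$-point regular grid in $\cO(n\log^3 n)$ operations, $\cO(n\log^2 n)$ per iteration, when the cost is separable and its kernels are asymptotically smooth. We ask how many of these logarithms are needed for such costs, in exact arithmetic, at fixed regularization, and for an error $n^{-\gamma}$ with fixed $\gamma\ge6$. In one dimension the worst-case complexity is $\Theta(n\log n)$ for bounded symmetric costs, and $\Theta(n\log^2 n)$ for Lipschitz costs that need not be symmetric. The lower bounds allow randomization and count only evaluations of the cost. The same two orders are optimal for a single kernel product by a linear circuit with unlimited precomputation; if discontinuous costs are admitted, this holds already at Frobenius tolerance one. The upper bounds come from a two-grid iteration that needs only a bounded number of kernel products. On grids with equal sides in a fixed dimension $d\ge2$, it takes $\cO(n\log^\delta n)$ operations for symmetric costs and any $\delta>0$. For $L^p$ costs with integer $p$, it takes $\cO(n)$ operations in every fixed dimension.
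\end{abstract}

{\bf keywords}
optimal transport, Sinkhorn divergence, hierarchical matrices, lower bounds, defect correction

\section{Introduction}
\label{sec:intro}

Sinkhorn divergence \cite{Cuturi} is the transport cost of the entropically regularized optimal plan between two probability vectors. The plan is a diagonal scaling of the kernel matrix $Q=\exp[-\lambda C]$, where $C$ is the cost matrix and $\lambda$ is the regularization parameter. It is usually found by an iteration that multiplies vectors by $Q$ and $Q^\top$; see \cite{PC}.

Motamed \cite{Motamed} considered separable costs with asymptotically smooth kernels on regular grids of $n$ points in ${\mathbb R}^d$. He combined the Kronecker structure of $Q$, used earlier in \cite{Solomon}, with hierarchical matrices, and obtained $\cO(n\log^2 n)$ operations per product and $\cO(n\log^3 n)$ in total. For fixed $\lambda$ the iteration converges linearly \cite{FL}, so $\cO(\log n)$ iterations and local ranks $\cO(\log n)$ correspond to an error $n^{-\gamma}$ with any fixed $\gamma$. We work at this accuracy.

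Known tools remove some of the logarithms. For symmetric kernels, the fast multipole method \cite{GR} and ${\mathcal H}^2$-matrices \cite{HB} reduce a product to $\cO(n\log n)$ operations, and hence the total to $\cO(n\log^2 n)$ at fixed $\lambda$. For the $L^1$ cost a product takes $\cO(n)$ operations \cite{Liao,FINOM}, which gives $\cO(n\log n)$ in total. Nystr\"om approximation gives near-linear time for the quadratic cost \cite{ABRW}, and coarse grids are used for initialization and truncation in \cite{Schmitzer,Flash}. In the other direction, conditional hardness of kernel products is known when the dimension grows with $n$ \cite{ACSS}. We know of no earlier superlinear lower bound for the class of \cite{Motamed}.

This paper determines the complexity of that class on the line. For bounded symmetric costs and fixed $\lambda$, we compute the divergence in $\cO(n\log n)$ operations, including the setup and all iterations. We then construct Lipschitz metrics on which every algorithm, deterministic or randomized, needs $\Omega(n\log n)$ evaluations of the cost to reach an error $n^{-6}$. Thus exactly two of the three logarithms can be removed.

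The answer depends on a detail of the definition. In \cite{Motamed}, asymptotic smoothness bounds derivatives in the first variable only, and the analysis of the kernel product uses nothing else. We show that under this hypothesis its bound $\cO(n\log^2 n)$ is optimal among all linear circuits, even with unlimited precomputation and Frobenius tolerance one. For symmetric costs the optimal size is $\Theta(n\log n)$. The divergence shows the same gap: for Lipschitz costs without symmetry its complexity is $\Theta(n\log^2 n)$.

These lower bounds do not extend to grids with equal sides in dimension $d\ge2$. There our algorithm, combined with fast rectangular matrix multiplication, takes $\cO(n\log^\delta n)$ operations for symmetric costs and any $\delta>0$. For $L^p$ costs with integer $p$ it takes $\cO(n)$ operations in every fixed dimension. For symmetric Lipschitz costs all our upper bounds are uniform in $1\le\lambda\le n^{1/(10d)}$.

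Section \ref{sec:setting} fixes the class of costs and the model of computation. Section \ref{sec:alg} describes and analyzes the algorithm, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:con} lists what remains open. Three auxiliary lemmas are proved in the appendix.

\section{Sinkhorn divergence on regular grids}
\label{sec:setting}

We recall the regularized transport problem and state the assumptions used throughout.

\subsection{The regularized problem}

Let $m$ be a power of two, let $x_i=(i-\frac12)/m$ for $i=1,\dots,m$, and consider the grid $\{x_1,\dots,x_m\}^d$ with $n=m^d$ points. Let $\ff,\bg$ be probability vectors on the grid and let $C$ be an $n\times n$ cost matrix. Put $Q=[e^{-\lambda C_{ij}}]$ and $\hat Q=C\odot Q$, where $\odot$ is the entrywise product. The regularized plan $P_\lambda$ is the unique nonnegative matrix of the form $\diag(\uu)\,Q\diag(\vv)$ with row sums $\ff$ and column sums $\bg$; see \cite{PC}. We want to approximate
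$$
S=\langle P_\lambda,C\rangle=\uu^\top\hat Q\,\vv .
$$
The divergence of order $p$ in \cite{Motamed} is $S^{1/p}$. An error $n^{-p\gamma}$ in $S$ gives an error of at most $n^{-\gamma}$ in $S^{1/p}$.

Inequalities between matrices, and scalar functions of matrices, are understood entrywise. We write $\|A\|_1$ for the sum and $\|A\|_{\max}$ for the maximum of the moduli of the entries.

\subsection{Main assumptions}

The following is Definition 2 of \cite{Motamed}, restricted to the unit interval.

\begin{definition}\label{def:as}
A kernel $\kappa:[0,1]^2\to{\mathbb R}$ is asymptotically smooth with constants $(c_0,\alpha,\beta,s)$ if
$$
|\partial_x^j\kappa(x,y)|\le c_0\,j!\,\alpha^j j^\beta\,|x-y|^{-j-s},\qquad x\ne y,\quad j\ge1 .
$$
\end{definition}

We use three assumptions.
\begin{itemize}
\item[A1.] The matrix $C$ is generated by $\sum_{k=1}^d c_k(x^{(k)},y^{(k)})$, where each $c_k:[0,1]^2\to[0,1]$ is symmetric and vanishes on the diagonal.
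\item[A2.] The kernels $\kappa_k=e^{-\lambda c_k}$ and $\hat\kappa_k=c_k\kappa_k$ are asymptotically smooth.
\item[A3.] We have $1\le\lambda\le m^{1/10}$, and either (i) $\lambda$ is bounded by a constant, or (ii) there is a constant $L$ with $|c_k(x,y)-c_k(x',y')|\le L(|x-x'|+|y-y'|)$ for all $k$.
\end{itemize}
Assumptions A1--A2 are those of \cite{Motamed} for bounded costs, except that we do not require the triangle inequality. The costs in our lower bounds will satisfy it. We will say explicitly when symmetry is dropped.

\medskip\noindent
{\bf $L^p$ costs.} The costs $c_k=|x-y|^p$ with $p\ge1$ satisfy A1 and are Lipschitz. They satisfy A2 with constants independent of $\lambda$. Indeed, on a complex disc about $x$ whose radius is a small multiple of $|x-y|$, the continuation of $c_k(\cdot,y)$ is bounded and has positive real part, so Cauchy's estimate applies.

\medskip\noindent
{\bf Model of computation.} We count exact arithmetic operations, comparisons, and evaluations of elementary functions and of the $c_k$. The target error is $n^{-\gamma}$ with $\gamma>0$ fixed. Implied constants may depend on $d$, $\gamma$ and the constants in A2--A3, but not otherwise on $\lambda$, $\ff$, $\bg$ or the cost. We always assume that $n$ is large enough in terms of these constants.

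\section{A two-grid algorithm for Sinkhorn divergence}
\label{sec:alg}

The algorithm solves a bounded number of scaling problems for a coarse kernel. Between two of them it corrects the marginals by one pair of accurate kernel products. Throughout this section,
$$
\tau=n^{-2\gamma-1},\qquad \eta=m^{-1/40},\qquad \Lambda=d\lambda ,
$$
and $N$ is the largest power of two not exceeding $m^{1/8}$. Thus $\tau\le\eta$, $\lambda/N\le2\eta$, and $e^{-\Lambda}\le Q\le1$.

\subsection{Step 1: kernel products with small relative error}

Entries of $Q$ can be as small as $e^{-\Lambda}$, so we control the relative error of each entry. The data structure is the interpolation-based ${\mathcal H}^2$-matrix of \cite{HB}.

\begin{proposition}\label{prop:prod}
Under A1--A3 there are matrices $K,\hat K$ with
\begin{equation}\label{eq:K}
(1-\tau)Q\le K\le Q,\qquad |\hat K-\hat Q|\le\tau Q,
\end{equation}
such that their setup, and a product of $K$, $K^\top$ or $\hat K$ with a vector, cost
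\begin{itemize}
\item[(a)] $\cO(n\log n)$ in all cases;
\item[(b)] $\cO(n\log^\delta n)$ for any fixed $\delta>0$, if $d\ge2$;
\item[(c)] $\cO(n)$, if $c_k=|x-y|^p$ for a fixed integer $p\ge1$.
\end{itemize}
If symmetry is dropped, $d=1$, A3(ii) holds and $\lambda=\cO(\log n)$, the same is true with cost $\cO(n\log^2 n)$.
\end{proposition}

\begin{proof}
It suffices to approximate $Q$ and $\hat Q$ with entrywise errors at most $\tau Q/3$, and to divide the first approximation by $1+\tau/3$. Let $Q^{(k)},\hat Q^{(k)}$ be the $m\times m$ matrices generated by $\kappa_k,\hat\kappa_k$. Then $Q=Q^{(d)}\otimes\dots\otimes Q^{(1)}$, and $\hat Q$ is the sum of the $d$ products in which one factor $Q^{(k)}$ is replaced by $\hat Q^{(k)}$. Since $0\le\hat Q^{(k)}\le Q^{(k)}$, errors of at most $\tau'Q^{(k)}$ in the factors give errors of at most $d((1+\tau')^d-1)Q$. We take $\tau'$ to be a small constant multiple of $\tau$. A Kronecker product is applied by applying each factor to $n/m$ vectors \cite[Proposition 3]{Motamed}. We therefore consider one factor and drop $k$.

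(a) Let $\rho$ be the constant of Lemma \ref{lem:analytic}. If $|x-y|\ge1/m$ and $|z-x|\le\min\{\rho|x-y|,1/\lambda\}$, that lemma gives $\lambda|c(z,y)-c(x,y)|=\cO(\log m)$. Here we use $\lambda c=\cO(1)$ in case (i) and $c(x,y)\le L|x-y|$ in case (ii). Hence
\begin{equation}\label{eq:ratio}
m^{-\cO(1)}\le\frac{|\kappa(z,y)|}{\kappa(x,y)}\le m^{\cO(1)},\qquad
|\hat\kappa(z,y)|\le m^{\cO(1)}\kappa(x,y).
\end{equation}

Call a pair $(I,J)$ of dyadic intervals of equal length admissible if $2|I|\le\rho\dist(I,J)$. Start with all $N^2$ pairs of length $1/N$. Split each inadmissible pair into four until its intervals contain $r$ grid points, where $r$ is a power of two chosen below. Store the remaining inadmissible blocks exactly. On admissible blocks, interpolate $\kappa$ and $\hat\kappa$ at $r$ Chebyshev points in each variable.

For an admissible pair and $y\in J$, the bounds \eqref{eq:ratio} hold on the disc of radius $2|I|$ about the midpoint $x$ of $I$. By symmetry they also hold with the variables exchanged. In particular, the values of $\kappa$ on $I\times J$ agree up to a factor $m^{\cO(1)}$. By Cauchy's estimate and the interpolation remainder formula, the error of interpolation in one variable is at most $2\cdot6^{-r}$ times the maximum on the disc. Chebyshev interpolation has norm $\cO(\log r)$, so the error in two variables is at most
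$$
6^{-r}\,m^{\cO(1)}\,\log r\;\min_{I\times J}\kappa .
$$
Some $r=\Theta(\log m)$ therefore gives relative error $\tau'$.

Each interval belongs to $\cO(1)$ inadmissible pairs, so there are $\cO(N^2+m/r)=\cO(m/r)$ blocks. To multiply by a vector ${\bf z}$, first compute the sums $\sum_{x_j\in J}\ell_{J,q}(x_j)z_j$ for all intervals $J$, where $\ell_{J,1},\dots,\ell_{J,r}$ are the Lagrange polynomials of $J$. These polynomials are linear combinations of those of either half of $J$, so an upward pass needs $\cO(1)$ matrices of size $r\times r$ per interval. Next apply one $r\times r$ matrix of kernel values per block. Finally, add and evaluate the resulting polynomials by the transposed, downward pass. In total we use $\cO(m/r)$ products with $r\times r$ matrices and $\cO(m)$ further additions. The matrices of the two passes are the same for all intervals. Both the setup and the product thus cost $\cO(m\log m)$, which proves (a).

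(b) Lotti and Romani \cite{LR} proved that for every $\delta>0$ there is an integer $q$ such that an $r\times r$ matrix and an $r\times r^q$ matrix can be multiplied in $\cO(r^{q+1+\delta})$ operations. If $d\ge2$, each $r\times r$ matrix above is applied to $n/m\ge r^q$ vectors, which can be processed in batches of $r^q$. The total cost is $\cO((m/r)(n/m)r^{1+\delta})=\cO(n\log^\delta n)$.

(c) Use only the $N^2$ initial blocks, and cut the diagonal ones into two triangles. By symmetry consider $x\ge y$. There the kernels are the entire functions $e^{-\lambda t^p}$ and $t^pe^{-\lambda t^p}$ of $t=x-y$. Let $t_0$ be the value of $t$ at the center of a block. On the disc $|t-t_0|\le1/\lambda$ we have $\lambda|t^p-t_0^p|=\cO(1)$, while on the block $|t-t_0|\le1/N$. Taylor polynomials of degree less than $r$ therefore have error $\cO((2\eta)^r)\kappa(x,y)$, and a constant $r$ suffices. A square block acts through the moments $\sum_{x_j\in J}x_j^qz_j$ with $q<r$, and a triangular block acts through their partial sums. We add the polynomials coming from the square blocks of one block row before evaluating them. The cost is $\cO(m+N^2)=\cO(m)$.

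In the nonsymmetric case, an absolute entrywise error $\tau e^{-\lambda}/3=n^{-\cO(1)}$ suffices. The hierarchical matrices of \cite[Section 3.2]{Motamed}, which interpolate in $x$ only, reach it with ranks $\cO(\log n)$ and cost $\cO(n\log^2 n)$.
\end{proof}

\subsection{Step 2: a coarse kernel}

We next bound $Q$ from above by a matrix with few distinct entries. In case (i) the cost may be discontinuous at the diagonal, and the coarse grid is adapted to the marginals.

\begin{proposition}\label{prop:coarse}
Under A1--A3, one can construct in $\cO(n)$ operations a partition of the grid into at most $n^{1/8}$ cells and a matrix $\bar Q$, constant on each pair of cells, with $Q\le\bar Q\le1$. The defect $E=\bar Q-K\ge0$ satisfies
\begin{equation}\label{eq:E}
E\bg=\cO(\eta),\ \ E^\top\ff=\cO(\eta)\quad\text{in case (i)},\qquad
E\le\cO(\eta)\,\bar Q\quad\text{in case (ii)},
\end{equation}
entrywise. Case (ii) does not need symmetry.
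\end{proposition}

\begin{proof}
We partition each coordinate and let $\bar Q$ be the Kronecker product of matrices $\bar Q^{(k)}$ with $Q^{(k)}\le\bar Q^{(k)}\le1$. By \eqref{eq:K} it suffices to prove \eqref{eq:E} for $\bar Q-Q$.

In case (ii), use $N$ equal intervals. On the block with center $(x,y)$, give $\bar Q^{(k)}$ the value $\min\{1,e^{L\lambda/N}\kappa_k(x,y)\}$. Then $e^{-4dL\eta}\bar Q\le Q\le\bar Q$.

In case (i), let $\mu$ be the sum of the $k$-th marginals of $\ff$ and $\bg$, a measure of mass two. For a dyadic interval $I$, let $I^*$ be the set of points within distance $2|I|/\eta^2$ of $I$. Starting from $[0,1]$, bisect $I$ whenever it contains more than one grid point and $\mu(I^*)>\eta^2$. On each level a point lies in $\cO(\eta^{-2})$ sets $I^*$, so $\cO(\eta^{-4})$ intervals are bisected. This leaves $\cO(\eta^{-4}\log m)\le m^{1/8}$ cells, which are found from the partial sums of $\mu$.

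Put $\ell(I)=0$ if the cell $I$ contains one grid point, and $\ell(I)=|I|$ otherwise. Call a pair of cells $(I,J)$ good if
$$
\max\{\ell(I),\ell(J)\}\le\eta^2|x-y|
$$
for its two most distant grid points $x\in I$, $y\in J$. A good block either has one entry, or Lemma \ref{lem:analytic} applies in each variable in turn. In both cases the entries of $Q^{(k)}$ in it vary by at most $\cO(\eta^2\log m)\le\eta$. Give $\bar Q^{(k)}$ the value $\min\{1,\kappa_k(x,y)+\eta\}$ on a good block and the value $1$ elsewhere.

Fix a grid point $x$ in a cell $I$. If $y$ lies in a cell $J$ and $(I,J)$ is not good, then $|x-y|<\ell(I)/\eta^2$ or $|x-y|<\ell(J)/\eta^2$. Points $y$ of the first kind lie in $I^*$. Points of the second kind all lie in $J_0^*$, where $J_0$ is a longest cell containing such a point. Each kind occurs only if the cell in question has more than one grid point, so each has $\mu$-mass at most $\eta^2$. Hence every row of $\bar Q^{(k)}-Q^{(k)}$ has $\mu$-weighted sum $\cO(\eta)$, and so does every column. Since all factors have entries in $[0,1]$, an entry of $\bar Q-Q$ is at most the sum over $k$ of the corresponding entries of $\bar Q^{(k)}-Q^{(k)}$. This gives \eqref{eq:E}.
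\end{proof}

From now on we delete the rows with $f_i=0$ and the columns with $g_j=0$. Products are computed by padding vectors with zeros.

\begin{proposition}\label{prop:solve}
Let $\ff',\bg'$ be positive vectors with the same sum in $[1,2]$. In $\cO(n)$ operations one can find positive $\uu,\vv$ such that $\diag(\uu)\,\bar Q\diag(\vv)$ has column sums $g'_j$ and row sums $(1+\xi_i)f'_i$ with $|\xi_i|\le\tau$.
\end{proposition}

\begin{proof}
Let $F_I,G_J$ be the sums of $\ff',\bg'$ over the cells, and let $A$ be the matrix of block values of $\bar Q$. A positive matrix with at most $R$ rows and columns can be scaled to such marginals, with $\ell^1$ error $\varepsilon$, in $R^7(\log R)^{\cO(1)}\log(1/\varepsilon)$ operations \cite{LSW}; see \cite{DR} for a faster variant. Apply this to $A$ with $\varepsilon=\tau e^{-2\Lambda}/2$. The cost is $n^{7/8+1/10}(\log n)^{\cO(1)}=o(n)$.

Rescale the rows so that their sums are exactly $F_I$. The resulting matrix $\pi$ has column sums $\tilde G_J$ with $\sum_J|\tilde G_J-G_J|\le2\varepsilon$, and Lemma \ref{lem:cross} gives $\pi_{IJ}\le e^{2\Lambda}F_I\tilde G_J$. Now rescale the columns exactly. The sum of row $I$ changes by at most
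$$
\sum_J\pi_{IJ}\,|G_J/\tilde G_J-1|\le\tau F_I .
$$
If $U_I,V_J$ are the final scaling factors of $A$, take $u_i=U_If'_i/F_I$ for $i\in I$ and $v_j=V_Jg'_j/G_J$ for $j\in J$.
\end{proof}

\subsection{Algorithm}

The scaling equations for $K=\bar Q-E$ can be written as
$$
\uu\odot(\bar Q\vv)=\ff+\uu\odot(E\vv),\qquad
\vv\odot(\bar Q^\top\uu)=\bg+\vv\odot(E^\top\uu).
$$
Algorithm \ref{alg} freezes the right-hand sides. These are positive and have the same sum, so every coarse problem is solvable. The scheme is a defect correction \cite{Stetter}, in the spirit of two-grid methods for integral equations \cite{Atkinson}. Its analysis adapts the Bregman argument of \cite{BBT,LFN}.

\begin{algorithm}[!ht]
\caption{Two-grid computation of Sinkhorn divergence}
\label{alg}
\begin{enumerate}
\item Construct $K$, $\hat K$ and $\bar Q$. Set $\uu=\ff$ and $\vv=\bg$.
\item Repeat $\lceil41d(2\gamma+1)\rceil$ times:
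\begin{enumerate}
\item compute $\ff'=\ff+\uu\odot(E\vv)$ and $\bg'=\bg+\vv\odot(E^\top\uu)$;
\item replace $(\uu,\vv)$ by the output of Proposition \ref{prop:solve} for $(\ff',\bg')$.
\end{enumerate}
\item Return $\uu^\top\hat K\vv$.
\end{enumerate}
\end{algorithm}

\subsection{Accuracy}

\begin{proposition}\label{prop:acc}
Given the matrices of Propositions \ref{prop:prod} and \ref{prop:coarse}, Algorithm \ref{alg} is well defined and its output differs from $S$ by at most $n^{-\gamma}$.
\end{proposition}

\begin{proof}
For an iterate $(\uu,\vv)$, let $P$ and $\bar P$ be the corresponding scalings of $K$ and $\bar Q$. Let $(\uu^*,\vv^*)$ scale $K$ exactly to the marginals $\ff,\bg$. Denote the corresponding scalings of $K,\bar Q,E$ by $P^*,\bar P^*,E^*$, so that $P^*=\bar P^*-E^*$.

\medskip\noindent
{\bf Bounds on the iterates.} We claim that every iterate satisfies
\begin{equation}\label{eq:bounded}
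\Bigl|\log\frac{u_iv_j}{f_ig_j}\Bigr|=\cO(\Lambda),
\end{equation}
and that the marginals of $\bar P$ are at most $4\ff$ and $4\bg$. Both statements hold initially. If they hold for one iterate, then \eqref{eq:E} gives $\uu\odot(E\vv)\le\cO(\eta)\ff$, by the first statement in case (i) and by the second in case (ii). Thus $\ff\le\ff'\le2\ff$, and likewise $\bg\le\bg'\le2\bg$. Proposition \ref{prop:solve} applies, and the next $\bar P$ has marginals between one half and four times $\ff$ and $\bg$. Lemma \ref{lem:cross} then gives \eqref{eq:bounded} with an absolute constant, proving the claim.

The same lemma gives \eqref{eq:bounded} for $(\uu^*,\vv^*)$. Also $\|\bar P^*\|_1=\cO(1)$, by \eqref{eq:bounded} in case (i) and by \eqref{eq:E} in case (ii).

\medskip\noindent
{\bf One step.} Put $w_{ij}=\log(u_iv_j/(u_i^*v_j^*))$. This matrix has the form $a_i+b_j$, and $\|w\|_{\max}=\cO(\Lambda)$. Let $w^+$ be the same matrix for the next iterate. By construction,
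$$
Z=\bar P^*\odot(e^{w^+}-1)-E^*\odot(e^w-1)
$$
has zero column sums and has row sums $\xi_if'_i$. Therefore, for any fixed column $j$,
\begin{equation}\label{eq:Z}
\langle Z,w^+\rangle=\sum_i\xi_if'_i\,w^+_{ij}=\cO(\tau\Lambda).
\end{equation}
The nonnegative functions $\psi(t)=te^t-e^t+1$ and $\chi(t)=e^t-1-t$ satisfy
$$
(e^t-1)t=\psi(t)+\chi(t),\qquad (e^t-1)t'\le\psi(t)+\chi(t'),
$$
where the inequality is a rearrangement of $e^{t'}\ge e^t(1+t'-t)$. Substitution in \eqref{eq:Z} gives
$$
\langle\bar P^*,\psi(w^+)+\chi(w^+)\rangle\le\langle E^*,\psi(w)+\chi(w^+)\rangle+\cO(\tau\Lambda).
$$
Set $D(w)=\langle\bar P^*,\psi(w)\rangle$. Since $E^*\le\bar P^*$, we obtain
\begin{equation}\label{eq:step}
D(w^+)\le\langle E^*,\psi(w)\rangle+\cO(\tau\Lambda).
\end{equation}

\medskip\noindent
{\bf Contraction.} We show that $\langle E^*,\psi(w)\rangle\le\cO(\eta)D(w)$. In case (ii) this follows directly from \eqref{eq:E}. In case (i), $\Lambda$ is bounded. Up to constant factors, $\psi(w_{ij})$ then equals $w_{ij}^2$, $u_i^*v_j^*$ equals $f_ig_j$, and $\bar Q_{ij}$ equals one. Write $w_{ij}=a_i+b_j$ with $\sum_if_ia_i=\sum_jg_jb_j$. Then \eqref{eq:E} yields
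$$
\sum_{i,j}f_ig_jE_{ij}w_{ij}^2\le\cO(\eta)\Bigl(\sum_if_ia_i^2+\sum_jg_jb_j^2\Bigr)
\le\cO(\eta)\sum_{i,j}f_ig_jw_{ij}^2,
$$
as required. Hence \eqref{eq:step} gives $D(w^+)\le m^{-1/41}D(w)+\cO(\tau\Lambda)$. Initially,
$$
D(w)=\langle\bar P,w\rangle-\|\bar P\|_1+\|\bar P^*\|_1=\cO(\Lambda),
$$
so the last iterate has $D(w)=\cO(\tau\Lambda)$.

\medskip\noindent
{\bf The output.} Taylor's formula for $x\log x$ at $x=1$ gives $(e^t-1)^2\le2(1+e^t)\psi(t)$. By the Cauchy--Schwarz inequality,
$$
\|P-P^*\|_1\le\langle\bar P^*,|e^w-1|\rangle
\le\bigl(2(\|\bar P^*\|_1+\|\bar P\|_1)D(w)\bigr)^{1/2}=\cO(\sqrt{\tau\Lambda}).
$$
The plans $P_\lambda$ and $P^*$ have the same marginals. Pinsker's inequality and \eqref{eq:K} therefore give
$$
\|P_\lambda-P^*\|_1^2\le\langle P_\lambda-P^*,\log P_\lambda-\log P^*\rangle
=\langle P_\lambda-P^*,\log Q-\log K\rangle\le2\tau\|P_\lambda-P^*\|_1 .
$$
Finally $|\hat K-C\odot K|\le\cO(\tau)K$, so the output is $\langle P,C\rangle+\cO(\tau)$. As $0\le C\le d$, the total error is $\cO(\sqrt{\tau\Lambda})=o(n^{-\gamma})$.
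\end{proof}

\subsection{Computational cost}

\begin{theorem}\label{thm:upper}
Fix $d$ and $\gamma$. Under A1--A3, Algorithm \ref{alg} computes $S$ with error at most $n^{-\gamma}$, for arbitrary probability vectors, in $\cO(n\log n)$ operations. The count is $\cO(n\log^\delta n)$ for any fixed $\delta>0$ if $d\ge2$, and $\cO(n)$ for $L^p$ costs with a fixed integer $p\ge1$. Without symmetry, the count is $\cO(n\log^2 n)$ provided that $d=1$, A3(ii) holds and $\lambda=\cO(\log n)$.
\end{theorem}

\begin{proof}
The algorithm performs a bounded number of steps. A product with $\bar Q$ and a coarse solve each cost $\cO(n)$. The remaining work is bounded by Propositions \ref{prop:prod} and \ref{prop:coarse}, and the error by Proposition \ref{prop:acc}.
\end{proof}

\section{Lower bounds in one dimension}
\label{sec:lower}

In this section $d=1$ and $n=m$. We show that asymptotic smoothness leaves room for order $\log n$ independent parameters per grid point in the symmetric case, and for order $\log^2 n$ otherwise. By a quasi-metric we mean a function satisfying all axioms of a metric except possibly symmetry.

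\subsection{Two families of costs}

For $x\ne y$ in $[0,1]$, let $\Delta_{xy}$ be the complex disc $|z-x|\le|x-y|/2$.

\begin{proposition}\label{prop:family}
There are two families of real functions $\varphi_\sigma$ on $[0,1]^2$, depending linearly on $\sigma\in{\mathbb R}^M$. The first consists of symmetric functions and has $M=\Theta(n\log n)$. The second has $M=\Theta(n\log^2 n)$. In both families:
\begin{itemize}
\item[F1.] $\varphi_\sigma(\cdot,y)$ extends holomorphically to $\Delta_{xy}$, with modulus at most $n^{1/10}\|\sigma\|_\infty$.
\item[F2.] $\varphi_\sigma$ is of class $C^2$ and vanishes on the diagonal. Its derivatives of order $j\le2$ are bounded by $n^{j+1/10}\|\sigma\|_\infty$.
\item[F3.] $\sum_{i,j}\varphi_\sigma(x_i,x_j)^2\ge n^{-1/5}\|\sigma\|_2^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Use the coordinates $X=nx+\frac12$ and $Y=ny+\frac12$, in which the grid points are $1,\dots,n$. Put $t=|X-Y|$ and
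$$
\omega(t)=\Bigl(\frac t{1+t}\Bigr)^3,\qquad B(Z)=\Bigl(\frac{\sin\pi Z}{\pi Z}\Bigr)^2 .
$$
The function $B$ is entire, equals one at zero, and vanishes at all other integers. It satisfies $|B(Z)|=\cO(e^{2\pi|\operatorname{Im}Z|}/(1+|Z|^2))$, and by Cauchy's estimate so do $B'$ and $B''$. Hence
\begin{equation}\label{eq:B}
\sum_{i\in{\mathbb Z}}|B^{(j)}(Z-i)|=\cO(e^{2\pi|\operatorname{Im}Z|}),\qquad j=0,1,2 .
\end{equation}
The disc $\Delta_{xy}$ becomes $|Z-X|\le t/2$. On it, $t$ continues to $U=\pm(Z-Y)$, and
\begin{equation}\label{eq:U}
\operatorname{Re}U\ge t/2,\qquad|\operatorname{Im}Z|\le t/2,\qquad|\arg U|\le\pi/6,\qquad|\omega(U)|\le1 .
\end{equation}

\medskip\noindent
{\bf The symmetric family.} Let $b=\lfloor(\log n)/200\rfloor$. With $i,j\in\{1,\dots,n\}$, define
$$
\varphi_\sigma=\omega(t)\,e^{-7t}\sum_{1\le i-j\le b}\sigma_{ij}\bigl(B(X-i)B(Y-j)+B(X-j)B(Y-i)\bigr).
$$
By \eqref{eq:B} and \eqref{eq:U}, the continuation is $\cO(e^{-7t/2+\pi t})\|\sigma\|_\infty$, which proves F1. The factor $\omega(t)e^{-7t}$ is a $C^2$ function of $X-Y$ that vanishes at zero and has bounded derivatives. With \eqref{eq:B}, this proves F2. For $1\le i-j\le b$ we have
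$$
|\varphi_\sigma(x_i,x_j)|=\omega(i-j)\,e^{-7(i-j)}|\sigma_{ij}|\ge\tfrac18n^{-7/200}|\sigma_{ij}|,
$$
which proves F3.

\medskip\noindent
{\bf The nonsymmetric family.} Let $T=(\log n)/4$, $b=\lfloor T^2/100\rfloor$, and
$$
\varphi_\sigma=\omega(t)\sum_{j=1}^nB(Y-j)\,p_j(\log t),\qquad
p_j(v)=\sum_{k=1}^b\sigma_{jk}\cos(2\pi kv/T),
$$
with $\varphi_\sigma=0$ for $t=0$. All frequencies are at most $(\pi/200)\log n$. By \eqref{eq:U},
$$
|p_j(\log U)|\le b\,n^{\pi^2/1200}\|\sigma\|_\infty ,
$$
which proves F1. For each frequency $\xi$, the function $\omega(t)\cos(\xi\log t)$ is $C^2$ in $X-Y$, with derivatives $\cO(1+\xi^2)$ up to order two. This proves F2.

For F3, fix $j$. By Parseval's identity, $\max|p_j|^2\ge\frac12\sum_k\sigma_{jk}^2$. By periodicity the maximum is attained at some $v\in[T,2T]$. The integer $t=\lceil e^v\rceil$ satisfies $t\le\sqrt n+1$ and $|\log t-v|\le n^{-1/4}$. Bernstein's inequality gives $|p_j'|\le\cO(\log n)\max|p_j|$, so $|p_j(\log t)|\ge\frac12\max|p_j|$. There is an index $i\in\{1,\dots,n\}$ with $|i-j|=t$, and for it
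$$
\varphi_\sigma(x_i,x_j)^2=\omega(t)^2p_j(\log t)^2\ge\frac1{512}\sum_k\sigma_{jk}^2 .
$$
Summing over $j$ proves F3.
\end{proof}

We turn these functions into costs by perturbing either the discrete metric or the metric
$$
c_*(x,y)=\tfrac1{20}\bigl(1-e^{-|x-y|}\bigr).
$$

\begin{proposition}\label{prop:metric}
Let $\lambda\ge1$. Suppose that $h:[0,1]^2\to{\mathbb R}$ vanishes on the diagonal, and that $h(\cdot,y)$ extends holomorphically to every $\Delta_{xy}$ with $|h|\le1/20$. Define $c$ in one of two ways:
\begin{itemize}
\item[(a)] $\lambda c=\frac14+h$ off the diagonal, and $c=0$ on it;
\item[(b)] $\lambda c=c_*+h$, provided that $h$ is $C^2$ with first and second derivatives bounded by $1/100$.
\end{itemize}
Then $c$ is a quasi-metric with values in $[0,1]$ that satisfies A2 with $(c_0,\alpha,\beta,s)=(1,2,0,0)$. It is a metric if $h$ is symmetric. In case (b) it is Lipschitz with $L=1$.
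\end{proposition}

\begin{proof}
In both cases $|\lambda c|\le3/10$ on $\Delta_{xy}$. Hence $|\kappa-1|\le1$ and $|\hat\kappa|\le1$ there, and Cauchy's estimate gives A2. In case (a), the off-diagonal values of $\lambda c$ lie in $[1/5,3/10]$, so the triangle inequality holds.

In case (b), the Lipschitz bound is immediate. Positivity follows from $c_*(x,y)\ge|x-y|/40$ and $|h(x,y)|\le|x-y|/100$. For $a=|x-y|$ and $b=|y-z|$ we have
$$
c_*(x,y)+c_*(y,z)-c_*(x,z)\ge\tfrac1{20}(1-e^{-a})(1-e^{-b})\ge ab/80 .
$$
The corresponding expression for $h$ is $h(x,y)+h(y,z)-h(x,z)-h(y,y)$. Up to sign, it is the integral of $\partial_x\partial_yh$ over a rectangle of area $ab$, so its modulus is at most $ab/100$.
\end{proof}

The constants $(1,2,0,0)$ are the ones used in \cite{Motamed} for the quadratic cost.

\subsection{Evaluations of the cost}

Here an algorithm may evaluate $c$ at arbitrary points of $[0,1]^2$, chosen adaptively and at random. All other computation is free. We perturb the cost by a square, as in Bakhvalov's bound for integrating analytic functions \cite{Bakhvalov}, and draw the perturbation from a Gaussian measure, a standard device of information-based complexity \cite{TWW}.

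\begin{theorem}\label{thm:query}
There is an absolute constant $a>0$ with the following property. Let $d=1$, $1\le\lambda\le n^{1/10}$, and let $\ff=\bg$ be uniform. For every randomized algorithm that makes at most $a\,n\log n$ evaluations of the cost, there is a Lipschitz metric on which it approximates $S$ within $n^{-6}$ with probability $\cO(n^{-1/10})$. This metric satisfies A1--A2 with constants $(1,2,0,0)$ and has $L=1$. If quasi-metrics are allowed, the same holds for $a\,n\log^2 n$ evaluations.
\end{theorem}

\begin{proof}
Take the appropriate family from Proposition \ref{prop:family}, and choose $a$ so that the algorithm makes fewer than $M$ evaluations. Let $\sigma$ be a standard Gaussian vector in ${\mathbb R}^M$, and put
$$
\lambda c_\sigma=c_*+\theta\varphi_\sigma^2,\qquad\theta=n^{-7/2}.
$$
The event ${\mathcal G}=\{\|\sigma\|_\infty\le n^{1/10}\}$ has probability $1-o(1)$. On ${\mathcal G}$, properties F1--F2 show that $h=\theta\varphi_\sigma^2$ is bounded by $\theta n^{2/5}$ on the discs, and that its first and second derivatives are bounded by $4\theta n^{12/5}=o(1)$. By Proposition \ref{prop:metric}(b), $c_\sigma$ then belongs to the required class.

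The plan depends only on $\lambda C$. Hence $\lambda S$ is the divergence of the cost $c_*+h$ at regularization parameter one. Let $C_*$ be the matrix generated by $c_*$. On ${\mathcal G}$ both $c_*$ and $c_*+h$ take values in $[0,1/20]$, and Lemma \ref{lem:taylor} gives
$$
|\lambda S-F(C_*)-\theta q(\sigma)|\le2\theta^2n^{4/5},\qquad
q(\sigma)=\sum_{i,j}W_{ij}\,\varphi_\sigma(x_i,x_j)^2 ,
$$
where $W_{ij}\ge1/(3n^2)$ does not depend on $\sigma$. By F3, the quadratic form $q$ satisfies
\begin{equation}\label{eq:q}
q(\sigma)\ge\tfrac13n^{-11/5}\|\sigma\|_2^2 .
\end{equation}
Let $\tilde S$ be the output of the algorithm, and set $\tilde q=(\lambda\tilde S-F(C_*))/\theta$. If ${\mathcal G}$ occurs and $|\tilde S-S|\le n^{-6}$, then
\begin{equation}\label{eq:guess}
|\tilde q-q(\sigma)|\le n^{-12/5}+2n^{-27/10}\le2n^{-12/5}.
\end{equation}

We now bound the probability of \eqref{eq:guess}. Fix the random choices of the algorithm. Answer each query $(x,y)$ with $\varphi_\sigma(x,y)$, which determines $c_\sigma(x,y)$ and is linear in $\sigma$. Outside ${\mathcal G}$, assign the output zero to any run that exceeds the budget or does not halt.

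Each query is determined by the preceding answers. By induction on their number, the conditional law of $\sigma$ given all answers is the standard Gaussian law conditioned on an affine subspace. This subspace has dimension at least one. Choose a unit vector ${\bf e}$ parallel to it, and condition further on the component $\sigma_0$ of $\sigma$ orthogonal to ${\bf e}$. Then $\tilde q$ is fixed and $\sigma=\sigma_0+t{\bf e}$, where $t$ is a standard normal variable.

The function $q(\sigma_0+t{\bf e})$ is quadratic in $t$ with leading coefficient $q({\bf e})$. It lies within $\varepsilon$ of a given number on a set of length at most $4\sqrt{\varepsilon/q({\bf e})}$. By \eqref{eq:q}, the event \eqref{eq:guess} therefore has probability $\cO(n^{-1/10})$. Averaging over the random choices of the algorithm, we find some $\sigma\in{\mathcal G}$ for which its success probability is $\cO(n^{-1/10})$.
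\end{proof}

Theorems \ref{thm:upper} and \ref{thm:query} determine the complexity on the line for every fixed $\gamma\ge6$ and every class whose constants admit these examples. It is $\Theta(n\log n)$ under A1--A3. It is $\Theta(n\log^2 n)$ for Lipschitz costs without symmetry when $\lambda=\cO(\log n)$.

\subsection{Kernel products with free precomputation}

When the divergence serves as a loss function, one cost is used many times and the setup can be amortized. We therefore also bound the work of a single product.

A linear circuit is a directed acyclic graph with $n$ input nodes, $n$ output nodes and real weights on its edges. Each non-input node computes the weighted sum of its predecessors. The size of the circuit is its number of edges. Both the graph and the weights may depend arbitrarily on the cost. Hierarchical matrices, multipole methods, wavelet compression and fast Fourier transforms all give such circuits.

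\begin{theorem}\label{thm:circuit}
Let $d=1$ and $\lambda\ge1$. For every large $n$ there is a metric, satisfying A1--A2 with constants $(1,2,0,0)$, such that every linear circuit whose matrix $A$ satisfies $\|A-Q\|_{\rm F}\le1$ has size $\Omega(n\log n)$. If quasi-metrics are allowed, the bound is $\Omega(n\log^2 n)$. In both statements the cost can be taken Lipschitz with $L=1$ if the tolerance $1$ is replaced by $n^{-3}$.
\end{theorem}

\begin{proof}
For $\sigma\in[-1,1]^M$, apply Proposition \ref{prop:metric} with $h=\theta\varphi_\sigma$. For the tolerance $\varepsilon=1$, use case (a) and $\theta=n^{-1/5}$. For $\varepsilon=n^{-3}$, use case (b) and $\theta=n^{-3}$. Denote the kernel matrix by $Q_\sigma$. Since $0\le\lambda c\le3/10$, property F3 gives
$$
\|Q_\sigma-Q_{\sigma'}\|_{\rm F}\ge\tfrac12\theta\,n^{-1/10}\|\sigma-\sigma'\|_2 .
$$
Choose a maximal subset of $[-1,1]^M$ with pairwise Euclidean distances at least $n^{2/5}$. The balls of this radius about its points cover the cube, and each has volume at most $(n^{2/5}\sqrt{2\pi e/M})^M$. As $M/n\to\infty$, the subset has at least $n^{M/10}$ elements. Their kernel matrices are more than $3\varepsilon$ apart.

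Suppose that each of these matrices is within $\varepsilon$ of the matrix of a circuit of size at most $\nu$. We may assume $n\le\nu\le n^2$. After removing isolated internal nodes, there are $n^{\cO(\nu)}$ possible graphs. For a fixed graph, each entry of $A$ is a polynomial of degree at most $\nu$ in at most $\nu$ weights. Compare each entry with all integer multiples of $\varepsilon/n$ in $[-2,3]$. The outcomes are the signs of $R=n^{\cO(1)}$ polynomials, where $R\ge\nu$.

We use Warren's bound \cite{Warren} in the form of \cite[Theorem 6.2.1]{Matousek}: $R$ real polynomials of degree at most $D$ in $\nu$ variables, with $2\le\nu\le R$, have at most $(50DR/\nu)^\nu$ sign patterns in $\{-,0,+\}^R$. Hence there are $n^{\cO(\nu)}$ pairs consisting of a graph and a sign pattern.

The approximating matrices have entries in $[-1,2]$. Two of them with the same pattern differ by at most $\varepsilon/n$ in each entry, and so by at most $\varepsilon$ in Frobenius norm. They cannot approximate different matrices of our subset. Therefore $n^{\cO(\nu)}\ge n^{M/10}$, that is, $\nu=\Omega(M)$.
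\end{proof}

Both orders are attained at fixed $\lambda$: the first by Proposition \ref{prop:prod}(a), and the second by the hierarchical matrices of \cite{Motamed}.

\section{Conclusion}
\label{sec:con}

On the line, at fixed regularization and error $n^{-\gamma}$ with fixed $\gamma\ge6$, the $\cO(n\log^3 n)$ bound for bounded metrics with asymptotically smooth kernels can be lowered to $\cO(n\log n)$ and no further. The $\cO(n\log^2 n)$ bound for one hierarchical product is optimal among linear circuits as long as only smoothness in one variable is assumed.

Our bounds concern exact arithmetic. We have not analyzed rounding errors or optimized the constants. The hard costs depend on $n$ and $\lambda$, although their smoothness constants do not, and the lower bounds say nothing about a particular cost such as $|x-y|^{3/2}$. For $d\ge2$ we leave open whether $\cO(n)$ operations suffice for the whole class.

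\section*{Appendix}

The first lemma uses both halves of A2. Together they force the cost itself to be analytic, on discs that do not shrink as $\lambda$ grows.

\begin{lemma}\label{lem:analytic}
Let $c:[0,1]^2\to[0,1]$, and let $\kappa=e^{-\lambda c}$ and $\hat\kappa=c\kappa$ be asymptotically smooth. There are constants $\rho,b>0$, depending only on the constants of Definition \ref{def:as}, with the following property. If $|x-y|\ge1/m$, then $c(\cdot,y)$ extends holomorphically to the disc $|z-x|\le\rho|x-y|$, and on this disc
$$
\lambda|c(z,y)-c(x,y)|\le b\,\bigl(\lambda c(x,y)+\log m\bigr)\frac{|z-x|}{|x-y|}.
$$
\end{lemma}

\begin{proof}
We may take common constants for the two kernels, with $\alpha\ge1$ and $s\ge0$. Put $\rho=1/(4\alpha)$ and fix $y$. The derivative bounds make both kernels real-analytic away from $y$, and their Taylor series at $x$ extend them to the disc $|z-x|<4\rho|x-y|$. On the disc of half this radius,
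$$
|\kappa|\le1+c_0m^s\sum_{j\ge1}j^\beta2^{-j}\le m^{\cO(1)}.
$$
The identity $\kappa'/\kappa=-\lambda(\hat\kappa/\kappa)'$ holds on a real interval, and hence between meromorphic functions on the larger disc. The right-hand side is a derivative, so all its residues vanish. At a zero of $\kappa$, the left-hand side would have a positive residue. Thus $\kappa$ has no zeros, $c=\hat\kappa/\kappa$ is holomorphic, and $\kappa=e^{-\lambda c}$ throughout the disc.

The function $G(z)=\lambda(c(x,y)-c(z,y))$ vanishes at $x$. For $|z-x|\le R=2\rho|x-y|$, its real part is at most $\lambda c(x,y)+\cO(\log m)$. The Borel--Carath\'eodory inequality
$$
|G(z)|\le\frac{2|z-x|}{R-|z-x|}\,\max_{|z'-x|\le R}\operatorname{Re}G(z')
$$
completes the proof.
\end{proof}

The second lemma is a standard property of positive matrices.

\begin{lemma}\label{lem:cross}
Let $A$ be a positive matrix whose entries agree up to a factor $e^t$. Let $P$ be a positive diagonal scaling of $A$, with row sums $r_i$ and column sums $s_j$. Then
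$$
e^{-2t}\,r_is_j\le\|P\|_1P_{ij}\le e^{2t}\,r_is_j .
$$
\end{lemma}

\begin{proof}
The scaling factors cancel in cross ratios, so $e^{-2t}P_{il}P_{kj}\le P_{ij}P_{kl}\le e^{2t}P_{il}P_{kj}$. Sum over $k$ and $l$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $F(C)$ be the value of $S$ for the cost matrix $C$, $\lambda=1$ and uniform marginals. If $0\le C\le1/20$, there is a matrix $W\ge1/(3n^2)$ such that
$$
|F(C+H)-F(C)-\langle W,H\rangle|\le2\|H\|_{\max}^2
$$
whenever $0\le C+H\le1/20$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $P_t$ be the plan for $C_t=C+tH$. It is smooth in $t$ by the implicit function theorem, and Lemma \ref{lem:cross} gives $e^{-1/10}\le n^2P_t\le e^{1/10}$. Write ${\mathbb E}[A]=\langle P_t,A\rangle$; products inside ${\mathbb E}$ are entrywise. Let ${\mathcal V}$ be the space of matrices of the form $a_i+b_j$, and let $R_t$ be the orthogonal projection onto ${\mathcal V}^\perp$ in $L^2(P_t)$.

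We first bound $Z=R_tC_t$. Its $P_t$-weighted row and column sums vanish. Its unweighted row, column and overall means are therefore at most $(e^{1/10}-1)\|Z\|_{\max}$ in modulus. Since $Z-C_t\in{\mathcal V}$, we have $|Z_{ij}-Z_{il}-Z_{kj}+Z_{kl}|\le1/10$. Averaging over $k$ and $l$ gives
$$
\|Z\|_{\max}\le\tfrac1{10}+3(e^{1/10}-1)\|Z\|_{\max},
$$
and hence $\|Z\|_{\max}\le1/2$.

The derivative of $\log P_t$ belongs to $-H+{\mathcal V}$. It is orthogonal to ${\mathcal V}$ because the marginals are fixed. It therefore equals $-Y$, where $Y=R_tH$. Consequently,
$$
\frac d{dt}F(C_t)={\mathbb E}[H]-{\mathbb E}[YZ]={\mathbb E}[H(1-Z)].
$$
The derivatives of $Y$ and $Z$ belong to ${\mathcal V}$ and $H+{\mathcal V}$, respectively. Differentiating the middle expression and using orthogonality, we get
$$
\frac{d^2}{dt^2}F(C_t)=-{\mathbb E}[Y^2(2-Z)].
$$
Its modulus is at most $\frac52{\mathbb E}[H^2]\le\frac52\|H\|_{\max}^2$. The lemma follows from Taylor's formula, with $W=P_0\odot(1-R_0C)\ge e^{-1/10}/(2n^2)$.
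\end{proof}

\end{document}
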